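# FROM LEAST SQUARES TO SPARSE, PAST THE LOCAL MINIMA: LARGE STEPS RAISE THE NON-CONVEXITY THRESHOLD UNDER RESTRICTED ISOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The approximate projected generalized gradient (APGG) method of Chen and Gu reaches a sparse signal of norm $R$ from the least squares solution when the non-convexity of the penalty is $O(1/R)$. For $M\times N$ Gaussian matrices and penalties with a flat tail, spurious minima prevent any guarantee valid on a whole ball from going beyond order $\sqrt{M\log M}/R$. This paper passes that limit by choosing the step sizes while keeping the penalty fixed. It assumes a restricted isometry property of the row space and a sufficiently accurate projection.

For Gaussian matrices with $N\gtrsim M\log^6N$ and sparsity $K\lesssim M/\log^2N$, the new thresholds are as follows, up to logarithmic factors. If the gradient step is truncated at zero, every weakly convex sparseness measure is admissible up to non-convexity $N/(\sqrt MR)$. For the unmodified step, started at a randomly perturbed least squares solution, the threshold is $N/(\sqrt MR)$ for SCAD and $\sqrt N/R$ for MCP. For flat-tailed penalties, the order $N/(\sqrt MR)$ cannot be improved over the class of matrices with this isometry property.

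***Index Terms*—** Non-convex optimization, least squares solution, projected generalized gradient, step size, delta modulation, restricted isometry.

## 1. INTRODUCTION

Compressive sensing [3, 4] seeks a $K$-sparse signal $x^*\in\mathbb R^N$, with support $T$, from the measurements

$$y=Ax^*+e,\tag{1}$$

where $A\in\mathbb R^{M\times N}$ has full row rank and $e$ is noise. Basis pursuit selects the solution of $y=Ax$ with the least $\ell_1$ norm. Its non-convex counterpart is

$$\min J(x)=\sum_{i=1}^NF(x_i)\quad\text{subject to}\quad y=Ax.\tag{2}$$

Throughout, $F$ is scaled so that $F'(0+)=1$. Its non-convexity $(-\rho)$ is the least number for which $F(t)-\rho t^2$ is convex on $[0,\infty)$.

Chen and Gu [1, 2] start at the least squares (LS) solution $A^\dagger y$ and alternate generalized gradient steps with approximate projections. They call this method APGG, or PGG when the projection is exact. Suppose that the null space constant satisfies $\gamma<1$ and the initial error is at most $M_0$. Their main theorem, in the explicit form of [2, Theorems 3 and 4], gives an error linear in the step size and the noise provided that

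$$-\rho\le\frac1{M_0}\cdot\frac{1-\gamma}{5+3\gamma}.\tag{3}$$

The proof uses only the distance from the initial point to $x^*$. When $M\ll N$, however, the LS solution is typically almost as far from $x^*$ as the origin is. This suggests the following question.

> **Question.** *With the penalty fixed, can the method travel from the LS solution to the sparse signal when spurious local minima lie much closer to the signal than the LS solution does?*

> **Answer.** *Yes, under restricted isometry and with large, gradually reduced steps. For Gaussian matrices in the range of Corollary 1, the threshold (3) rises by a factor $N/\sqrt M$, up to logarithms. This holds for all the penalties of [1] if the step is truncated at zero, and for SCAD with the unmodified step if the start is randomly perturbed.*

Specifically, the step size is taken larger than a typical entry of the LS correction. With the unmodified step, almost every coordinate then oscillates around zero. The usual bound on this oscillation, $\kappa\sqrt N$ for step size $\kappa$, is too large to prove any progress. We show that the oscillation is an explicit sawtooth function of an $M$-dimensional parameter, whatever the history of the iteration. One random perturbation at the start therefore keeps its row space component small throughout the run. A counting argument then shows that few coordinates ever leave the neighborhood of zero.

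**Relation to prior work:** Davis et al. [7], extending Goffin [8], proved linear convergence of subgradient methods for sharp weakly convex problems. Like [1, 2], they require a ball free of spurious stationary points. Theorem 3 shows that such arguments cannot pass order $\sqrt{M\log M}/M_0$ for (2) with flat-tailed penalties. The analyses of regularized least squares in [9, 10] require the restricted curvature of the loss to dominate the concavity of the penalty.

Continuation methods [11–13] vary the penalty or a threshold. The truncated variant below is closest to [12, 13], from which we take the idea of controlling the support along a geometric schedule. Here the effective step is only $M/N$, and an entry that escapes may never be pulled back, so the whole path must be controlled. The truncated step itself comes from [14].

The sawtooth description of one-bit feedback loops is classical [15], as is whitening by uniform dither [16]. Theorem 1 is a variant of the uniform bounds for dithered quantizers in [17], and the counting uses Lindley's recursion [18]. The contribution here is to apply these tools to the generalized gradient iteration and to obtain the resulting thresholds.

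## 2. SPARSENESS MEASURES AND THE STEP SIZE RULE

This section describes the penalties and the two variants of the method. The letters $c,C$ denote positive absolute constants. The norm $\|z\|_{(s)}$ is the Euclidean norm of the $s$ largest entries of $z$ in magnitude.

### 2.1. Sparsity-inducing Penalties

The measure $F$ is even, and $f$ is a selection of its generalized gradient. We assume $f(-t)=-f(t)$ and $0\le f(t)\le1$ for $t>0$. The entries of $\nabla J(x)$ are $f(x_i)$.

**Definition 1.** *The measure $F$ has* width $\tau$ *if $f(t)\ge1/2$ on $(0,\tau]$. It is* quadratic at the origin, with curvature $\mu\ge0$, *if in addition $f(t)=1-\mu t$ on $(0,\tau]$.*

Every measure admitted in [1] satisfies $0\le f\le1$ on $(0,\infty)$ [2, Lemma 2]. Weak convexity gives $f(t)\ge1+2\rho t$, so it has width $1/(-4\rho)$. Thus $1/\tau$ plays the role of the non-convexity.

**Table 1.** Examples for Definition 1, with $\sigma>0$ and fixed $a>2$

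| Measure | $f(t)$ for $t>0$ | $-\rho$ | $\tau$ | $\mu$ |
|---|---|---|---|---|
| SCAD [5] | $\min\{1,(a-\sigma t)_+/(a-1)\}$ | $\sigma/(2a-2)$ | $1/\sigma$ | $0$ |
| Capped $\ell_1$ | $1$ if $t\le1/\sigma$, else $0$ | $\infty$ | $1/\sigma$ | $0$ |
| MCP [6], No. 6 in [1] | $(1-\sigma t)_+$ | $\sigma/2$ | $1/(2\sigma)$ | $\sigma$ |

### 2.2. Approximate Projected Generalized Gradient with Large Steps

As in [1], $A^{\mathrm T}B$ approximates $A^\dagger$. Put

$$P=A^\dagger A,\qquad G=A^{\mathrm T}BA,\qquad\zeta=\|G-P\|_2,\qquad\eta=M/N.$$

When $B$ commutes with $AA^{\mathrm T}$, $\zeta$ equals the precision $\|I-AA^{\mathrm T}B\|_2$ used in [1].

The inputs are a bound $R\ge\|x^*\|_2$, an integer $s$, and a number of stages $L\ge1$. Define

$$m=\lceil8/\eta\rceil,\qquad r_k=2^{-k}R,\qquad\lambda_k=\eta r_k/\sqrt s.$$

Stage $k$ consists of the iterations $km\le n<(k+1)m$.

**Table 2.** The plain and truncated variants, for $0\le n<Lm$

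| | Plain | Truncated |
|---|---|---|
| Initialize | $\tilde x(0)=\lambda_0\phi$, with $\phi$ uniform on $[-1,1)^N$ | $\tilde x(0)=0$ |
| Projection step | $x(n)=\tilde x(n)+A^{\mathrm T}B(y-A\tilde x(n))$ | the same |
| Gradient step | $\tilde x(n+1)=x(n)-\kappa_n\nabla J(x(n))$ | the same, but entries that would change sign are set to zero |

The truncated variant uses $f(0)=0$ and $\kappa_n=\lambda_k$ in stage $k$. Its first point $x(0)$ is the approximate LS solution of [1].

The plain variant is the recursion of [1], with ties broken by $f(0)=\operatorname{sgn}(0)=1$. We use it for measures that are quadratic at the origin. Starting from $\kappa_{-1}=\lambda_0$ and $d_{-1}=1$, its step sizes in stage $k$ are given by

$$\frac1{\kappa_n}=\frac{d_n}{\kappa_{n-1}}-\mu,\qquad d_n=\begin{cases}2&\text{if }\kappa_{n-1}>\lambda_k\text{ and }d_{n-1}=1,\\1&\text{otherwise.}\end{cases}\tag{4}$$

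For $\mu=0$ this is again $\kappa_n=\lambda_k$. For $\mu>0$ the step grows slowly to compensate for the curvature, and is halved when it becomes too large.

Let $\operatorname{saw}(t)$ be the number in $[-1,1)$ congruent to $t$ modulo $2$, applied entrywise to vectors. The next theorem bounds the part of the oscillation that the projection sees. It holds for every sensing matrix.

**Theorem 1.** *Let $\phi$ be uniform modulo $2$ in each coordinate, independently, and let $\Lambda\ge1$. With probability at least $1-2(3N\Lambda)^{-2M}$, every $p$ in the row space of $A$ with $\|p\|_2\le\Lambda$ satisfies*

$$\|P\operatorname{saw}(\phi+p)\|_2\le C\sqrt{M\log(3N\Lambda)}.$$

## 3. MAIN CONTRIBUTIONS

Three lemmas prepare the main result, Theorem 2. Corollary 1 specializes it to Gaussian matrices, and Theorem 3 gives two limits against which to compare it. The proofs are in Section 4.

Let $\delta$ be the least number such that

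$$(1-\delta)\|z\|_2^2\le\eta^{-1}\|Pz\|_2^2\le(1+\delta)\|z\|_2^2\quad\text{for all }3s\text{-sparse }z.\tag{5}$$

With $\hat e=A^\dagger e$, the noise is measured by

$$\varepsilon=\eta^{-1}\|\hat e\|_{(s)}+\zeta\eta^{-1/2}\|\hat e\|_2.$$

**Lemma 1.** *Suppose $\delta,\zeta\le1$, and let $H$ be $G$ or $G^2$. Then:*

1. *$\|(H-\eta I)z\|_{(s)}\le C\eta(\delta+\zeta)\|z\|_2$ for every $2s$-sparse $z$;*
2. *$\|Hz\|_{(s)}\le C\sqrt\eta\,\|Pz\|_2$ for every $z$;*
3. *$\|H\hat e\|_{(s)}\le C\eta\varepsilon$.*

**Lemma 2.** *If $\mu\lambda_0\le1/400$, the rule (4) gives $\kappa_{n-1},\kappa_n\in(\lambda_k/2,3\lambda_k]$ for every $n$ in stage $k$. The number $D$ of iterations with $d_n=2$ is at most $L+C\mu R/\sqrt s$.*

We next define a model $w(n)$ of the oscillation. Write $v(n)=x(n)-\tilde x(n)$, which lies in the row space of $A$. In the plain variant, set

$$\psi(0)=\phi,\qquad\psi(n+1)=d_n\big(\psi(n)+v(n)/\kappa_{n-1}\big)+\mathbf1,$$

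and let $w(n)=w^\circ(n)+b_nv(n-1)$, where the two terms are defined as follows. If $d_{n-1}=1$, then $b_n=0$ and $w^\circ(n)=\kappa_{n-1}\operatorname{saw}(\psi(n))$. If $d_{n-1}=2$, then $b_n=\kappa_{n-1}/\kappa_{n-2}$ and

$$w^\circ(n)=\kappa_{n-1}\Big[\operatorname{saw}(\psi(n-1))+\operatorname{saw}\Big(\psi(n-1)+\frac{v(n-1)}{\kappa_{n-2}}+\mathbf1\Big)\Big].\tag{6}$$

In the truncated variant, set $w=w^\circ=0$ and $b_n=0$. Terms multiplied by $b_n=0$ are always omitted.

An index $i\notin T$ is *regular* at time $n$ if

$$\tilde x_i(n)=w_i(n)\quad\text{and}\quad|\tilde x_i(n)|\le\tfrac32\kappa_{n-1},$$

with $\kappa_{-1}=\lambda_0$ in both variants. An iteration $j$ in stage $k$ is *calm* for $i$ if $|x_i(j)|\le|\tilde x_i(j)|+\lambda_k/8$.

**Lemma 3.** *In the plain variant assume $\mu\lambda_0\le1/400$. Let $i\notin T$ satisfy $|x_i(j)|\le\tau$ for all $j\le n$, where $n$ is in stage $k$. Then:*

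1. *$|\tilde x_i(n+1)|\le\max\{|x_i(n)|-\lambda_k/4,\ 3\lambda_k\}$;*
2. *if $i$ is regular at time $n$ and iteration $n$ is calm, then $i$ is regular at time $n+1$;*
3. *if iterations $n-42,\dots,n$ are calm and lie in stage $k$, and $|\tilde x_i(n-42)|\le5\lambda_k$, then $i$ is regular at time $n+1$.*

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $2\le2K\le s\le M/3$, and let $F$ have width $\tau$. For the plain variant, let $F$ also be quadratic at the origin with curvature $\mu$. Put*

$$\Gamma=\begin{cases}s&\text{(truncated)},\\M\big(L+\log N+\mu R/\sqrt s\big)&\text{(plain)},\end{cases}$$

*and assume*

$$\delta+\zeta\le\frac c{\sqrt L},\qquad L\eta\Gamma\log\frac2\eta\le cs,\qquad\frac R\tau\le c\,\frac{N\sqrt s}M\cdot\frac s\Gamma.\tag{7}$$

*Then, for every $K$-sparse $x^*$ with $\|x^*\|_2\le R$ and every noise vector with $\varepsilon\le c2^{-L}R$,*

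$$\|\tilde x(Lm)-x^*\|_2\le7^{-L}R+C\Big(\frac NM\sqrt K+\sqrt{\frac{N\Gamma}M}\Big)\lambda_{L-1}+C\varepsilon.\tag{8}$$

*The right side is $O(2^{-L}R)$. One more projection step increases the error by at most $2\|\hat e\|_2$.*

*The statement is deterministic for the truncated variant. For the plain variant it holds with probability at least $1-N^{-M}$ over $\phi$, simultaneously for all these signals and noise vectors.*

**Corollary 1.** *Let $A$ have independent $\mathcal N(0,1/M)$ entries, with $1\le K\le cM/\log^2N$ and $N\ge CM\log^6N$. Let $e=0$ and $\zeta=0$. Fix $R$ and a measure $F$ of width $\tau$ in one of the following cases.*

| Variant | Measure | Condition |
|---|---|---|
| Truncated | any | $R/\tau\le cN/(\sqrt M\log N)$ |
| Plain | quadratic at the origin, $\mu=0$ | $R/\tau\le cN/(\sqrt M\log^4N)$ |
| Plain | quadratic at the origin, $\mu>0$ | $R/\tau\le c\sqrt N/\log^2N$ |

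*For suitable $s$ and $L$, the following holds with probability at least $1-1/N$ for all $K$-sparse $x^*$ with $\|x^*\|_2\le R$. After $O((N/M)\log N)$ iterations the error is at most $CR/N^2$. If the method continues with plain steps of sizes*

$$\frac\tau{5N}\Big(1-\frac1{25N}\Big)^{j/2},\qquad j=0,1,\dots,\tag{9}$$

*then it converges linearly to $x^*$.*

**Theorem 3.** *Suppose that $F$ is constant on $[\tau',\infty)$, and let $e=0$ and $\zeta=0$.*

1. *Let $A$ be Gaussian and $n_0=\lceil CM\log(2M)\rceil\le N-K$. Fix a $K$-sparse $x^*$ whose nonzero entries exceed $\tau'$ in magnitude. With probability at least $1-n_0e^{-cM}$, problem (2) has a non-global local minimizer within distance $3\tau'\sqrt{n_0}$ of $x^*$. With $f(0)=0$, this point is fixed by PGG for every step size.*
2. *Let $2\le M\le N/2$ and $1\le s\le cM/\log N$. There are a matrix with $\delta\le C\sqrt{s\log N/M}$ and a $1$-sparse signal of norm $R$ with the following property. If $R/\tau'>6N/\sqrt M$, neither the plain nor the truncated step ever leaves the LS solution, whatever the step sizes. The iteration also stays at its first point, with probability at least $1-2Ne^{-1/(4\eta)}$, if $\tilde x(0)=\lambda\phi$ with $0\le\lambda\le\tau'$.*

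For the measures in Table 1, $\tau'$ is a constant multiple of $\tau$. Part 1 therefore limits any guarantee that covers a whole ball of radius comparable to $R$ to $R/\tau=O(\sqrt{M\log M})$. Up to logarithms, Corollary 1 exceeds this limit by $N/M$ in its first two cases and by $\sqrt{N/M}$ in the third. Part 2 shows that the first two thresholds are optimal, up to logarithms, among matrices whose isometry constants are of the Gaussian order.

The error coefficients also improve. The coefficient of the step size in [2] is at least of order $N$. In (8), for the plain variant with $\mu=0$ and $L=O(\log N)$, it is of order $N\sqrt K/M+\sqrt{N\log N}$. For Gaussian matrices the noise term in [2] is at least of order $\sqrt M\|e\|_2$, whereas $\varepsilon\le C\|e\|_2$ with high probability. Theorem 2 does require stopping before $2^{-L}R$ falls below a constant multiple of $\varepsilon$.

## 4. PROOFS

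### 4.1. Proof of Theorem 1

Take a $1/N$-net of the ball of radius $\Lambda$ in the row space, with at most $(3N\Lambda)^M$ points. For a fixed net point $p'$, the entries of $W=\operatorname{saw}(\phi+p')$ are independent and uniform on $[-1,1)$. Hoeffding's inequality and a $1/2$-net of the unit sphere of the row space give

$$\Pr\big(\|PW\|_2>2\sqrt{2(t+2M)}\big)\le5^Me^{-t-2M}\le e^{-t}.$$

Let $Z$ count the entries with $|W_i|\ge1-1/N$. It is binomial with mean one, so $\mathbb Ee^Z\le e^2$ and $\Pr(Z>t+2)\le e^{-t}$.

If $\|p-p'\|_2\le1/N$, only these $Z$ entries can cross a discontinuity of the sawtooth. Hence

$$\|\operatorname{saw}(\phi+p)-W\|_2\le1/N+2\sqrt Z.$$

Take $t=3M\log(3N\Lambda)$ and a union bound over the net. ∎

### 4.2. Proofs of the Lemmas

*Proof of Lemma 1.* By (5), $\|(P-\eta I)z\|_{(s)}\le\eta\delta\|z\|_2$ for $2s$-sparse $z$. For an $s$-sparse unit vector $u$ and any $z$,

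$$\langle u,Pz\rangle=\langle Pu,Pz\rangle\le\sqrt{2\eta}\,\|Pz\|_2.$$

Thus $\|Pz\|_{(s)}\le\sqrt{2\eta}\|Pz\|_2$. Also $H-P=P(H-P)P$ has norm at most $3\zeta$, so

$$\|(H-P)z\|_{(s)}\le3\zeta\sqrt{2\eta}\,\|Pz\|_2.$$

All three claims follow from the triangle inequality. For the first, use $\|Pz\|_2\le\sqrt{2\eta}\|z\|_2$ for $2s$-sparse $z$. For the third, use $P\hat e=\hat e$. ∎

*Proof of Lemma 2.* As long as $\kappa_{n-1}\le3\lambda_0$,

$$\kappa_{n-1}/d_n\le\kappa_n\le1.01\,\kappa_{n-1}/d_n.$$

Halving occurs only above $\lambda_k$, which gives the lower bound.

If $n,n+1$ are in stage $k$ and $\kappa_{n-1}>\lambda_k$, then one of $d_n,d_{n+1}$ equals $2$. In all cases, therefore,

$$\kappa_{n+1}\le1.03\max\{\lambda_k,\kappa_{n-1}/2\}.$$

A stage entered with a step at most $2.06\lambda_k$ thus has all its steps below $3\lambda_k$. Since $m\ge8$, it ends with a step at most $1.03\lambda_k=2.06\lambda_{k+1}$. The upper bound follows by induction.

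Finally, $d_n=(1+\mu\kappa_n)\kappa_{n-1}/\kappa_n$. Multiplying over $n$ gives $2^D\le2^L\exp(6\mu m\lambda_0)$, and $m\lambda_0\le9R/\sqrt s$. ∎

*Proof of Lemma 3.* Call iteration $j$ a *crossing* if $|x_i(j)|\le\kappa_j|f(x_i(j))|$. After a crossing, $|\tilde x_i(j+1)|\le\kappa_j$ in the plain variant, and $\tilde x_i(j+1)=0$ in the truncated one. Any other gradient step in stage $k$ reduces the magnitude by at least $\kappa_j/2\ge\lambda_k/4$. This proves part 1.

A calm iteration without a crossing reduces $|\tilde x_i|$ by at least $\lambda_k/8$. So in part 3 a crossing occurs among the first 41 iterations. For the truncated variant, regularity means $\tilde x_i=0$, and a calm iteration preserves this. Parts 2 and 3 follow for that variant.

For the plain variant, put

$$U=\frac{\tilde x_i(j)}{\kappa_{j-1}},\qquad X=\frac{x_i(j)}{\kappa_{j-1}},\qquad U^+=\frac{\tilde x_i(j+1)}{\kappa_j}.$$

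Since $f(t)=\operatorname{sgn}t-\mu t$ on $[-\tau,\tau]$, the rule (4) gives

$$U^+=d_jX-\operatorname{sgn}X,\qquad X=U+v_i(j)/\kappa_{j-1}.\tag{10}$$

Both signs are congruent to $1$ modulo $2$. By induction, $\tilde x_i(j)/\kappa_{j-1}\equiv\psi_i(j)\pmod2$ for all $j\le n+1$. In a calm iteration $|X|\le|U|+1/4$, and there are two cases.

(A) Suppose $d_j=1$ and $|U|\le3/2$. Then $|X|<2$, so $U^+\in[-1,1)$. Hence $U^+=\operatorname{saw}(\psi_i(j+1))$, and $i$ is regular at time $j+1$.

(B) Suppose $d_j=2$ and $|U|\le1$. Then $|X|\le5/4$, so $|U^+|\le3/2$ and $U^+=X+\operatorname{saw}(X+1)$. If $i$ is regular at time $j$, then $U=\operatorname{saw}(\psi_i(j))$ because $d_{j-1}=1$. Comparison with (6) shows that $i$ is then regular at time $j+1$.

These two cases prove part 2. After a crossing we have $|U|\le1$. Halvings are never consecutive, so (A), or (B) followed by (A), gives regularity within two calm iterations. Together with part 2, this proves part 3. ∎

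### 4.3. Proof of Theorem 2

The constants $C$ below do not depend on $c$, which is chosen small at the end. Since $\Gamma\ge s$, condition (7) implies

$$L\eta\le2c,\qquad\eta\Gamma\le2cs,\qquad\lambda_0\Gamma\le cs\tau,\qquad\lambda_0\le c\tau.\tag{11}$$

In the plain variant $\mu\tau\le1/2$, so Lemmas 2 and 3 apply, and $0\le b_n\le0.51$.

For the plain variant, apply Theorem 1 with $\Lambda=2^DN^4$ to each of the vectors $2^l\phi$ and $2^l\phi+\mathbf1$, for $0\le l\le D$. All these vectors are uniform modulo $2$. By Lemma 2 and a union bound, with probability at least $1-N^{-M}$,

$$\|P\operatorname{saw}(2^l\phi+o\mathbf1+p)\|_2\le C\sqrt\Gamma\tag{12}$$

for all $0\le l\le D$, all integers $o$, and all $p$ in the row space with $\|p\|_2\le\Lambda$. This event does not involve $x^*$ or $e$. The rest of the proof is deterministic.

Define $h(n)=\tilde x(n)-w(n)-x^*$. It is supported on the set $S(n)$ consisting of $T$ and the indices outside $T$ that are not regular at time $n$. In stage $k$, define

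$$q_i(n)=\begin{cases}|\tilde x_i(n)-x_i^*|,&i\in T,\\(|\tilde x_i(n)|-5\lambda_k)_+,&i\notin T,\end{cases}\qquad E(n)=\|q(n)\|_2.$$

The vector $q(n)$ is also supported on $S(n)$. At the boundary between two stages, this is true with either value of $\lambda_k$.

Write $r,\lambda$ for the parameters of the stage containing the time in question, so that $\eta r=\lambda\sqrt s$. We prove by induction on $n$ that

$$|S(j)|\le s,\quad E(j)\le36r,\quad\|h(j)\|_2\le40r\quad(j\le n),\qquad\|v(j)\|_2\le N\kappa_{j-1}\quad(j<n).\tag{13}$$

At $n=0$ we have $S(0)=T$, $h(0)=-x^*$ and $E(0)\le R+\lambda_0\sqrt s$. Now assume (13) at a time $n$ in stage $k$.

*Step 1: the form of the projection step.* In the plain variant, every sawtooth argument in $w^\circ(j)$, $j\le n$, has the form appearing in (12), with

$$\|p\|_2\le2^D\sum_{l<j}\|v(l)\|_2/\kappa_{l-1}\le2^DLmN\le\Lambda.$$

Thus $\|Pw^\circ(j)\|_2\le C\lambda\sqrt\Gamma$ in both variants.

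We have $v(j)=G(\hat e-h(j)-w(j))$, and $b_j\ne0$ forces $b_{j-1}=0$. Hence

$$v(j)=G\big(\hat e-h(j)-w^\circ(j)\big)-b_jG^2\big(\hat e-h(j-1)-w^\circ(j-1)\big).\tag{14}$$

Lemma 1, (11) and (13) give $\|v(j)\|_{(s)}\le C\lambda\sqrt s$ for $j\le n$. In particular,

$$\|v(n)\|_2\le C\lambda\sqrt N\le N\kappa_{n-1},$$

because $N\ge1/\eta$ is large. This is the last assertion of (13) at time $n+1$.

The entries of $w^\circ$ and of the gradient steps are $O(\lambda)$, and the increments of $h$ are $2s$-sparse. Therefore

$$\|w(j)\|_{(s)}\le C\lambda\sqrt s\quad(j\le n+1),\qquad\|h(j+1)-h(j)\|_2\le C\lambda\sqrt s\quad(j<n).\tag{15}$$

Put $\eta_j=(1-b_j)\eta\in[\eta/3,\eta]$. Rearranging (14) gives

$$x(j)-x^*=(1-\eta_j)(\tilde x(j)-x^*)+a(j)+\xi(j),\tag{16}$$

where

$$\begin{aligned}a(j)&=G\hat e-(G-\eta I)h(j)-b_j\big[G^2\hat e-(G^2-\eta I)h(j-1)\big],\\\xi(j)&=-Gw^\circ(j)+b_jG^2w^\circ(j-1)+\eta_jw(j)-b_j\eta\big(h(j)-h(j-1)\big).\end{aligned}$$

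By Lemma 1 and (15),

$$\|\xi(j)\|_{(s)}\le C\lambda\sqrt{\eta\Gamma}.\tag{17}$$

The term $a(j)$ is larger, but it can be bounded for a whole stage at once. Let $\bar a_i=\max_{km\le j\le n}|a_i(j)|$. Express each $h(j)$ involved as its value at time $\max\{km-1,0\}$ plus at most $m$ increments. By (13) and (15), the norms of these pieces sum to at most $Cr$. Apply Lemma 1 to each piece and add absolute values entrywise. This gives

$$\|\bar a\|_{(s)}\le C\eta\big((\delta+\zeta)r+\varepsilon\big)=C\lambda\sqrt s\,(\delta+\zeta+\varepsilon/r).\tag{18}$$

The same bound holds for each earlier stage.

*Step 2: few indices are irregular.* We use an elementary fact. If $\|z\|_{(s)}<t\sqrt s$, then at most $\|z\|_{(s)}^2/t^2$ entries of $z$ exceed $t$ in magnitude, and their magnitudes sum to at most $\|z\|_{(s)}^2/t$.

Let $\beta_i(j)=|\xi_i(j)|$ if this exceeds $\lambda/16$, and $\beta_i(j)=0$ otherwise. By (17),

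$$\|\beta(j)\|_0\le C\eta\Gamma,\qquad\|\beta(j)\|_1\le C\lambda\eta\Gamma.\tag{19}$$

For the purpose of counting, permanently *discard* an index outside $T$ as soon as one of the following occurs:

- (i) $|a_i(j)|>\lambda/16$;
- (ii) the sum of $\beta_i(j)$ within one stage exceeds $\tau/2$;
- (iii) the index is not regular when a new stage begins.

By (18) and (19), rules (i) and (ii) discard at most

$$Cs\big((\delta+\zeta)^2+\varepsilon^2/r_k^2\big)+C\lambda_k\Gamma/\tau\tag{20}$$

indices in stage $k$.

Consider an index $i\notin T$ that has not been discarded by the end of iteration $n$. At the start of each stage it is regular, so $q_i=0$ there. By (16),

$$|x_i(j)|\le|\tilde x_i(j)|+\lambda/8+\beta_i(j).$$

Induction on $j$, using part 1 of Lemma 3, now gives

$$|x_i(j)|\le6\lambda+\tau/2\le\tau,\qquad q_i(j+1)\le\big(q_i(j)+\beta_i(j)-\lambda/8\big)_+.\tag{21}$$

Indeed, the second inequality at earlier times bounds $q_i(j)+\beta_i(j)$ by the sum in rule (ii). This yields the first inequality at time $j$, and then the second.

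Suppose $q_i(j)>0$ at a time $j$ in the current stage, and let $j-l$ be the last time at which $q_i$ vanished. Then $1\le l\le m$, and (21) gives

$$\beta_i(j-l)+\dots+\beta_i(j-1)>l\lambda/8.$$

Sum this inequality over the indices whose value of $l$ lies in $[2^u,2^{u+1})$. By (19), there are at most $C\eta\Gamma$ of them for each integer $u\ge0$. Thus at most $C\eta\Gamma\log(2/\eta)$ undiscarded indices have $q_i(j)>0$ at any one time.

An iteration with $\beta_i(j)=0$ is calm. By parts 2 and 3 of Lemma 3, an undiscarded index can be irregular at time $n+1$ in only two ways. Either $\beta_i(j)>0$ for some $j$ with $\max\{km,n-42\}\le j\le n$, or $n-42\ge km$ and $q_i(n-42)>0$. There are at most $C\eta\Gamma\log(2/\eta)$ such indices. The same count, applied at the end of each earlier stage, bounds the effect of rule (iii).

Summing these counts and (20) over the stages gives

$$|S(n+1)|\le K+Cs\Big(L(\delta+\zeta)^2+\frac{\varepsilon^2}{r_{L-1}^2}\Big)+\frac{C\lambda_0\Gamma}\tau+CL\eta\Gamma\log\frac2\eta.$$

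By (7), (11) and the noise assumption, this is at most $K+Ccs\le s$.

*Step 3: the error contracts.* For every $i\notin T$, discarded or not, $|\tilde x_i(n+1)|\le\max\{|x_i(n)|,3\lambda\}$. On $T$, the gradient step moves each entry by at most $3\lambda$. Evaluate $q(n+1)$ with the current $\lambda$. Then (16) gives

$$q_i(n+1)\le(1-\eta_n)q_i(n)+|a_i(n)|+|\xi_i(n)|+3\lambda\,1_{\{i\in T\}}.$$

By Step 2, $q(n+1)$ is $s$-sparse. Hence

$$E(n+1)\le(1-\eta/3)E(n)+\|a(n)\|_{(s)}+\|\xi(n)\|_{(s)}+3\lambda\sqrt K.$$

Sparsity and (15) also give

$$\|h(j)\|_2\le E(j)+C\lambda\sqrt s\qquad(j\le n+1).\tag{22}$$

By Lemma 1, (15) and (22),

$$\|a(n)\|_{(s)}\le C\eta(\delta+\zeta)\big(E(n)+\lambda\sqrt s\big)+C\eta\varepsilon.$$

For small $c$, we conclude that

$$E(n+1)\le(1-\eta/4)E(n)+\eta\theta_k,\qquad\theta_k=\frac{3\lambda_k\sqrt K}\eta+C\lambda_k\sqrt{\frac\Gamma\eta}+C\varepsilon\le3r_k.\tag{23}$$

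Thus $E\le36r_k$ throughout the stage. Since $(1-\eta/4)^m\le e^{-2}<1/7$, the value at the end of the stage is at most

$$E(km)/7+4\theta_k\le17.2\,r_k.$$

Replacing $\lambda_k$ by $\lambda_{k+1}$ in the definition of $q$ adds at most $5\lambda_{k+1}\sqrt s=5\eta r_{k+1}$. The next stage therefore starts with $E\le36r_{k+1}$. Finally, (22) gives $\|h(n+1)\|_2\le40r$. This completes the induction.

*Step 4: the final bound.* Let $E_k$ be the value of $E$ at the end of stage $k$, and put $E_{-1}=R$. We have shown that

$$E_k\le\tfrac17\big(E_{k-1}+5\lambda_k\sqrt s\big)+4\theta_k.$$

Since $\lambda_k\sqrt s\le C\theta_k$ and $\theta_{k-1}\le2\theta_k$, it follows that $E_{L-1}\le7^{-L}R+C\theta_{L-1}$.

The error $\|\tilde x(Lm)-x^*\|_2$ exceeds $E_{L-1}$ by at most $5\lambda_{L-1}\sqrt N$ in the plain variant, and by at most $5\lambda_{L-1}\sqrt s$ in the truncated one. Both quantities are at most $5\lambda_{L-1}\sqrt{\Gamma/\eta}$. This proves (8), and (11) shows that its right side is $O(2^{-L}R)$.

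The claim about the last projection follows from $x-x^*=(I-G)(\tilde x-x^*)+G\hat e$ and $\|I-G\|_2\le1$. ∎

### 4.4. Proof of Corollary 1

For Gaussian $A$, the projector $P$ is uniformly distributed. For a fixed unit vector $z$ and $0<t<1$, the estimate in [20] gives

$$\Pr\big(|\eta^{-1}\|Pz\|_2^2-1|>t\big)\le2e^{-ct^2M}.\tag{24}$$

By the net argument of [19], (5) then holds with $\delta\le t$, with probability at least $1-2e^{-ct^2M}$, whenever $M\ge Ct^{-2}s\log N$.

Take $L=\lceil2\log_2N\rceil$ and $s=\lfloor c_1M/\log^2N\rfloor$, where $c_1$ is small enough to ensure the first condition in (7). In the three cases of the corollary, $\Gamma/s$ is respectively

$$1,\qquad O(\log^3N),\qquad O\Big(\log^3N\cdot\Big(1+\frac R{\tau\sqrt M}\Big)\Big).$$

In the third case this is $O(\log^3N+c\sqrt{N/M}\log N)$. Substitution verifies the other two conditions in (7), provided the corollary's $c$ is small and its $C$ is large. The same choice gives $s\ge2K$ and the stated probability. Theorem 2 yields a feasible point with error at most $CR/N^2\le\tau$.

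The remaining argument is the standard local one [7, 8]. Every null vector $z$ satisfies [21, Lemma 2.2]

$$\|z_T\|_1\le\frac{\sqrt2\,\delta}{1-\delta}\|z_{T^c}\|_1\le\tfrac14\|z_{T^c}\|_1.$$

If also $\|z\|_2\le\tau$, then

$$\langle\nabla J(x^*+z),z\rangle\ge\tfrac12\|z_{T^c}\|_1-\|z_T\|_1\ge\tfrac15\|z\|_2.$$

Suppose $\|z\|_2\le t\le\tau$. After a PGG step of size $\kappa=t/(5N)$, the squared error is at most

$$\|z\|_2^2-\tfrac25\kappa\|z\|_2+\kappa^2N\le t^2\Big(1-\frac1{25N}\Big).$$

The inequality holds because the left side is convex in $\|z\|_2$ and satisfies the bound at $0$ and at $t$. Induction from $t=\tau$ proves linear convergence under (9). ∎

### 4.5. Proof of Theorem 3

*Part 1.* Fix $n_0$ columns outside $T$, and let $P_0$ be the projector onto the row space of the corresponding submatrix. By the upper tail estimate in [20], all diagonal entries of $P_0$ are at most $2M/n_0$ with the stated probability. For a random sign vector $u$, Hoeffding's inequality gives

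$$\Pr\big(\|P_0u\|_\infty>1/2\big)\le2n_0e^{-n_0/(16M)}<1.$$

For some $u$, therefore, all entries of $u-P_0u$ have magnitude at least $1/2$. Extend this vector by zeros to a null vector $z$ of $A$. Then $\|z\|_2\le\sqrt{n_0}$.

Every entry of the feasible point $x^*+3\tau'z$ is either zero or larger than $\tau'$ in magnitude. This point is thus a local minimizer of $J$, and $\nabla J$ vanishes there when $f(0)=0$. Its penalty exceeds $J(x^*)$ by $n_0F(\tau')>0$.

*Part 2.* Let $e_1$ be the first coordinate vector, and define the unit vector

$$u=(\sqrt\eta,b,\dots,b),\qquad b=\sqrt{(1-\eta)/(N-1)}.$$

Let the row space be spanned by $u$ and a uniformly random $(M-1)$-dimensional subspace of $W=\{e_1,u\}^\perp$. Write $P'$ for the projector onto the random subspace and $\Pi_W$ for the projector onto $W$.

For every $3s$-sparse unit vector $z$,

$$\eta^{-1}\langle u,z\rangle^2=z_1^2+O(\sqrt{s/M}),\qquad\|\Pi_Wz\|_2^2=1-z_1^2+O(s/N).$$

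Apply (24) within $W$, together with the net argument, to the images under $\Pi_W$ of all coordinate subspaces of dimension $3s$. For some choice of $P'$ and all these $z$,

$$\eta^{-1}\|P'z\|_2^2=\|\Pi_Wz\|_2^2+O\big(\sqrt{s\log N/M}\big).$$

Since $P=uu^{\mathrm T}+P'$, the bound on $\delta$ follows.

For $x^*=Re_1$, the LS solution is $R\sqrt\eta\,u$. All its entries are at least $R\sqrt M/(2N)>3\tau'$, so the generalized gradient vanishes there.

The random start adds $\lambda(\phi-P\phi)$. Since $P_{ii}\le2\eta$, Hoeffding's inequality gives $\|P\phi\|_\infty\le1$ with probability at least $1-2Ne^{-1/(4\eta)}$. On that event all entries still exceed $\tau'$, and the iteration does not move. ∎

## 5. CONCLUSION

Under restricted isometry, the non-convexity that APGG tolerates is not limited by the distance from the signal to the nearest spurious minimum. With large steps it suffices, up to logarithms and for the Gaussian matrices of Corollary 1, that the width of the penalty exceed $R\sqrt M/N$. This is the size of a typical entry of the LS solution. The statement is proved for all sparseness measures of [1] with the truncated step, and for measures that are linear near the origin with the unmodified step and a random start.

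The results need a stronger matrix condition and a more accurate projection than those in [1], and they do not reduce the number of measurements below that of basis pursuit. For the unmodified step, three questions remain open: whether the random start can be removed, whether MCP attains $N/\sqrt M$ in place of $\sqrt N$, and whether measures that are not quadratic at the origin can be covered.
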